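# Slice Volumes Determine the Complexity of Constrained Non-Convex Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected Langevin algorithms can sample from the Gibbs distribution of a non-convex loss over a compact convex set. Their running time is exponential in $\kappa=\alpha\beta D^2$, where $\alpha$ bounds the negative curvature of the loss, $\beta$ is the inverse temperature, and $D$ is the diameter. We determine how much of this cost is necessary, for every convex constraint set. Let $H$ be the logarithm of the largest volume of an affine slice of the set, with lengths measured on the scale $(\alpha\beta)^{-1/2}$. We show that every algorithm needs $e^{\Omega(H)}$ queries. We also give a stochastic gradient algorithm whose running time is $e^{O((1+H)\log^4\kappa)}$ times a polynomial in the dimension, the inverse accuracy, and the other parameters. Up to logarithms, the optimal exponent in high dimensions is $\kappa$ on the Euclidean ball, $\kappa^{2/3}$ on density matrices, and $\kappa^{1/2}$ on the simplex and the $\ell_1$ ball.

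## 1 Introduction

Many problems in Bayesian inference and learning call for a sample from a density proportional to $e^{-\beta\bar f}$ on a convex set $\mathcal K$. A standard method is the projected stochastic gradient Langevin algorithm (PSGLA):

$$\mathbf x_{k+1}=\Pi_{\mathcal K}\Big(\mathbf x_k-\eta\nabla_xf(\mathbf x_k,\mathbf z_k)+\sqrt{2\eta/\beta}\,\mathbf g_k\Big).\tag{1}$$

Here $\mathbf z_k$ are data, $\mathbf g_k$ are standard Gaussian vectors, and $\bar f(x)=\mathbb E[f(x,\mathbf z)]$. The method takes polynomial time when $\bar f$ is convex. When $\bar f$ is non-convex, the iterates must cross barriers between local minima, which takes exponential time. We ask how much of that time belongs to the problem and how much to the method.

**Related Work.** General guarantees for non-convex sampling are exponential either in the curvature times the squared diameter, or in the dimension.

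Bounds of the first kind go back to the reflection coupling of Eberle (2016). They were obtained for unconstrained algorithms by Cheng et al. (2018) and Ma et al. (2019). Our starting point is Lamperski (2021), who proved that (1) converges on every convex body, with constants $e^{O(\beta\ell D^2)}$ when the gradient is $\ell$-Lipschitz. Zheng and Lamperski (2022) improved the dependence on the accuracy for polyhedra. Daeijavad and Asoodeh (2026) found the sharp exponent in the worst-case mixing time of the projected chain. All of these exponents see the constraint set only through a length scale.

Bounds of the second kind are given by He and Zhang (2025). For $L$-smooth potentials on $\mathbb R^n$ with second moment $M\ge n/L$, they show that the query complexity is $(LM/(n\epsilon))^{\Theta(n)}$. This settles the worst case over all geometries, but does not give the cost on a specified set.

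Faster algorithms are known for structured targets, through decompositions into simpler measures. Koehler et al. (2022) treat approximately low-rank Ising models, and Montanari and Wu (2024) treat sparse regression. Eldan (2018) gives such decompositions for potentials whose gradients form a set of small Gaussian width.

**Contributions.** We show that one geometric quantity, the largest volume of a slice of $\mathcal K$, determines the exponential cost of sampling from weakly convex losses on $\mathcal K$. The upper and lower exponents agree up to a factor $\log^4\kappa$, with no dependence on the dimension. The upper bound counts all computation and uses only stochastic gradients and projections. The lower bound allows exact function values and unlimited computation.

On the simplex, the cost falls from $e^{O(\kappa)}$ to $e^{O(\sqrt\kappa\log\kappa)}$, and $e^{\Omega(\sqrt\kappa)}$ is necessary. To our knowledge, this is the first guarantee for general non-convex losses that is polynomial in the dimension and subexponential in $\kappa$. By contrast, the Langevin diffusion has worst-case relaxation time $e^{\Omega(\kappa)}$ on every convex body.

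There are two main steps. First, a denoiser that is computed at a single noise level, where the problem is convex, can be reused at all larger noise levels at a controlled cost. Second, whenever that cost is large, $\mathcal K$ has a large slice in which a hard instance can be hidden.

## 2 Setup

### 2.1 Notation and Terminology

Bold letters are random variables, and $\mathcal L(\mathbf x)$ is the law of $\mathbf x$. We write $\|\cdot\|$ for the Euclidean norm and $\mathcal B(x,\rho)$ for a closed ball. The total variation and $1$-Wasserstein distances are $\mathrm{TV}$ and $W_1$. The letters $c,C$ are positive universal constants that may change from line to line.

A measure is *strongly log-concave* if it has a density $e^{-W}$ with $W-\|x\|^2/2$ convex, where $W$ may take the value $+\infty$. We use three known facts.

- **(F1)** A strongly log-concave measure has covariance at most $I$. Under it, an $L$-Lipschitz function exceeds its mean by $L\sqrt{2t}$ with probability at most $e^{-t}$ (Ledoux, 2001).
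- **(F2)** There is a universal $b\ge1$ such that every real log-concave variable $\boldsymbol\zeta$ satisfies $\mathbb E\exp\big(|\boldsymbol\zeta|/(b\|\boldsymbol\zeta\|_{L^2})\big)\le2$ and $\|\boldsymbol\zeta\|_{L^2}\le b\|\boldsymbol\zeta\|_{L^1}$. This is Borell's lemma (Brazitikos et al., 2014).
- **(F3)** A log-concave vector in $\mathbb R^j$ with identity covariance has differential entropy at least $-Cj$. This is the slicing theorem (Klartag and Lehec, 2024, inequality (6)).

### 2.2 The Sampling Problem

Let $\mathcal K\subset\mathbb R^n$ be compact and convex, with diameter $D$ and $\mathcal B(0,r)\subset\mathcal K$. Assume that $\nabla\bar f$ is $\ell$-Lipschitz and bounded by $u$ on $\mathcal K$. Assume also that $\bar f$ is *$\alpha$-weakly convex* for some $\alpha>0$, which means that $\bar f+\alpha\|x\|^2/2$ is convex on $\mathcal K$. One can always take $\alpha=\ell$, so this includes the setting of Lamperski (2021).

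A query at $x$ returns $\nabla_xf(x,\mathbf z)$ for a fresh independent $\mathbf z$. It has mean $\nabla\bar f(x)$ and mean squared error at most $\sigma^2$. The projection $\Pi_{\mathcal K}$ is available. The target $\pi_{\beta\bar f}$ has density proportional to $e^{-\beta\bar f}$ on $\mathcal K$. Set

$$\lambda=\alpha\beta,\qquad \kappa=\max\{3,\lambda D^2\},\qquad B=n+\kappa+\frac1{r\sqrt\lambda}+(u+\sigma)\sqrt{\beta/\alpha}.$$

The algorithm and the proofs use rescaled coordinates. Let $\mathcal C=\sqrt\lambda\,\mathcal K$, let $V(x)=\beta\bar f(x/\sqrt\lambda)$, and let $\pi\propto e^{-V}\mathbb 1_{\mathcal C}$. Then $V+\|x\|^2/2$ is convex, and $\|x\|^2\le\kappa$ on $\mathcal C$.

### 2.3 Two Measures of the Size of the Constraint Set

The *slice entropy* is

$$H=\log\max_E\Big(\frac{\sqrt\lambda}{1000}\Big)^{\dim E}\mathrm{vol}_E(\mathcal K\cap E).$$

The maximum is over affine subspaces $E$ of all dimensions, and is attained by Blaschke's selection theorem. A point has volume $1$, so $H\ge0$.

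Let $d=\lceil8b^2\kappa^4\rceil$. The *effective dimension* is

$$v_*=\max\Big\{1,\ \sup_{\mu,P}\operatorname{tr}\big(P\operatorname{Cov}(\mu)\big)\Big\}.$$

Here $\mu$ ranges over strongly log-concave measures supported in $\mathcal C$, and $P$ over orthogonal projections of rank at most $d$. By (F1), $v_*\le\min\{n,\kappa\}$. Both $H$ and $v_*$ depend only on $\mathcal K$ and $\lambda$.

### 2.4 The Reweighted Langevin Algorithm

For $y\in\mathbb R^n$, define a strongly log-concave probability measure and its mean by

$$\mu_y(dx)=\frac{e^{-V(x)-\|x-y\|^2}\mathbb 1_{\mathcal C}(x)}{Z(y)}\,dx,\qquad m(y)=\int x\,\mu_y(dx).$$

If $\mathbf x\sim\pi$ and $\mathbf y=\mathbf x+\mathbf g/\sqrt2$, then $\mathbf y$ has density proportional to $Z$, and the conditional law of $\mathbf x$ is $\mu_{\mathbf y}$. This decomposition also underlies the proximal sampler of Lee et al. (2021). Differentiation and (F1) give

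$$\nabla\log Z(y)=2(m(y)-y),\qquad 0\preceq\nabla m(y)=2\operatorname{Cov}(\mu_y)\preceq2I.\tag{2}$$

Let $\delta=1/(2b\kappa^{3/2})$. An orthogonal projection $P$ is *admissible* if its rank is at most $d$ and $\int(\theta^\top x)^2\mu_0(dx)\le\delta^2\|\theta\|^2$ for all $\theta\in\ker P$. Write $P^\perp=I-P$.

The algorithm takes a number $v\in[v_*,\kappa]$ and a sample size $N$. It finds an admissible $P$, and sets $J=\lceil\log_4(\kappa/v)\rceil$ and $s_j=2^j/\sqrt2$. It then generates $N$ independent proposals, each as follows.

1. Draw $\mathbf q\sim\mathcal N(0,P^\perp/2)$ and set $\mathbf c_J=0$.
2. For $j=J,\dots,0$, set $\mathbf y_j=\mathbf q+P(\mathbf c_j+s_j\mathbf g_j)$. If $j\ge1$, set $\mathbf c_{j-1}=m(\mathbf y_j)$.
3. Draw $\mathbf x\sim\mu_{\mathbf y_0}$ and give it the weight

$$\frac{Z(\mathbf y_0)}{Z(0)}\exp\Big(\|\mathbf q\|^2+\sum_{j=0}^J\frac{\|P(\mathbf y_j-\mathbf c_j)\|^2}{2s_j^2}-\sum_{j=1}^J\frac{\|P(\mathbf y_j-\mathbf x)\|^2}{2s_j^2}\Big).\tag{3}$$

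One of the $N$ points $\mathbf x$ is returned, with probability proportional to its weight.

We call this the *ideal algorithm*. The actual algorithm approximates each step by running (1) on the convex potentials of the measures $\mu_y$; see Appendix A. Step 2 resembles the annealed samplers of Song and Ermon (2019). Those use a different denoiser at each noise level, whereas here $m$ is used at every level and the weight corrects the mismatch.

## 3 Main Results

### 3.1 The Complexity of Sampling

The main theorem is proved in Subsection 3.4.

**Theorem 1.** *The following hold for every $\mathcal K$, $\alpha$, and $\beta$.*

*(a) Let $v\in[v_*,\kappa]$ and $\epsilon\in(0,1)$. The reweighted Langevin algorithm returns $\mathbf x\in\mathcal K$ with $\mathrm{TV}(\mathcal L(\mathbf x),\pi_{\beta\bar f})\le\epsilon$, and hence $W_1$ error at most $\epsilon D$, using at most*

$$(B/\epsilon)^C\,(e\kappa/v)^{Cv}$$

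*queries, projections, and arithmetic operations. One may take $v=\min\{n,\kappa,C(1+H)\log^3\kappa\}$. The cost is then at most*

$$(B/\epsilon)^C\exp\big(C(1+H)\log^4\kappa\big).$$

*(b) Let $\ell=\alpha(1+2n+8n/(\lambda r^2))$ and $u=\ell D$. Suppose that a randomized algorithm makes at most $T$ queries for exact values and gradients of $\bar f$. Suppose that, for every $\alpha$-weakly convex loss with these constants, it has total variation error at most $1/4$ or $W_1$ error at most $\lambda^{-1/2}$. Then*

$$T\ge\tfrac14e^{H/2}-1.$$

*(c) There is a convex body $\mathcal K'\subset\mathcal K$ on which the bound in (b) holds already for losses with $\ell=\alpha$.*

The choices $v=\kappa$ and $v=n$ give the two familiar costs, $e^{O(\kappa)}$ and $(e\kappa/n)^{O(n)}$. The next result shows that the true cost can be far below both. It is proved in Appendix B. The sets are understood up to translation.

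**Proposition 2.** *For each set below, if $1\le\lambda^\gamma\le n$, then $H\ge c\lambda^\gamma-1$ and $v_*\le C\lambda^\gamma$.*

| Constraint set | $\gamma$ |
|---|---|
| Simplex $\{x\ge0:\ \sum_ix_i\le1\}$ | $1/2$ |
| Unit $\ell_p$ ball, $1\le p\le2$ | $p/2$ |
| Real density matrices $\{X\succeq0:\ \operatorname{tr}X\le1\}$, with the Frobenius norm | $2/3$ |

*Thus the cost of sampling lies between $ce^{c\lambda^\gamma}-1$ and $(B/\epsilon)^Ce^{C\lambda^\gamma\log(2\lambda)}$. For the simplex, the lower bound holds on the simplex itself for losses with $\ell=\alpha$.*

### 3.2 Consequences for Learning and Optimization

Consider the Gibbs posterior for $M$ observations, with an $\alpha$-weakly convex loss and a uniform prior on the unit $\ell_1$ ball. Here $\beta=M$. The Langevin guarantees are exponential in $\alpha M$. Theorem 1 and Proposition 2 reduce the exponent to $\tilde O(\sqrt{\alpha M})$, with polynomial dependence on the number of parameters.

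Optimization to accuracy $\epsilon$ corresponds to $\beta=\tilde O(n/\epsilon)$ (Lamperski, 2021, Proposition 3). Since $v_*\le n$, the cost is then polynomial in $1/\epsilon$ with exponent $O(n)$, as it is for grid search.

This exponent must grow with $n$. A classical argument, recalled in Section 6, shows that $\frac12(\alpha r^2/(32\epsilon))^{n/2}-1$ queries are necessary. In particular, the second assertion of the cited proposition, which has a fixed exponent of $1/\epsilon$, cannot hold uniformly over the class. Its proof takes $\beta$ polynomial in $1/\epsilon$, while its time bound is exponential in $\beta$. We do not use that assertion.

### 3.3 The Auxiliary Results Used for the Main Bounds

Let $\mathbb Q$ be the law of one ideal proposal $(\mathbf x,\mathbf q,\mathbf y_0,\dots,\mathbf y_J)$. We compare it with a law $\mathbb T$ under which the exact sample is drawn first:

$$\mathbf x\sim\pi,\qquad\mathbf q=P^\perp(\mathbf x+s_0\mathbf g_0),\qquad\mathbf y_j=\mathbf q+P(\mathbf x+s_j\mathbf g_j).\tag{4}$$

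Here $\mathbf x,\mathbf g_0,\dots,\mathbf g_J$ are independent. The upper bound rests on three lemmas, proved in Section 4, Appendix A, and Section 5.

**Lemma 3.** *Let $P$ be admissible. The density $w=d\mathbb T/d\mathbb Q$ is a constant multiple of (3), and for all $t\ge0$,*

$$\mathbb T\big(\log w>C(v(J+1)+t)\big)\le5e^{-t}.$$

**Lemma 4.** *Suppose that the ideal algorithm has total variation error at most $\epsilon_0\in(0,1)$ for every admissible $P$. Then it has an implementation with cost $(BN/\epsilon_0)^C$ and total variation error at most $B^C\sqrt{\epsilon_0}$.*

**Lemma 5.** *The effective dimension satisfies $v_*\le C(1+H)\log^3\kappa$.*

The lower bound rests on two more lemmas, proved in Section 6.

**Lemma 6.** *Let $W$ be convex and differentiable, let $\mu\propto e^{-W}\mathbb 1_{\mathcal C}$, and let $\rho\ge4$. Suppose that $a_1,\dots,a_N$ have pairwise distances at least $4\rho$, and that*

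$$\mu(\mathcal B(a_i,\rho/2))\ge4e^{-\rho^2/8}\quad\text{for all }i.\tag{5}$$

*Then there are functions $\psi_i$, with $1$-Lipschitz gradients bounded by $\rho/2$, with the following property. Sampling each potential $W-\psi_i$ to total variation error $1/4$ or $W_1$ error $1$ takes at least $N/4-1$ queries.*

**Lemma 7.** *Let $H>0$ and $r_0=\min\{1,r\sqrt\lambda/2\}$. There is a compact convex $\mathcal S\subset\mathcal C$ such that the hypotheses of Lemma 6 hold with*

$$W=nr_0^{-2}\operatorname{dist}(\cdot,\mathcal S)^2,\qquad N=\lceil e^{H/2}\rceil,\qquad\rho\le D\sqrt\lambda.$$

*They also hold with $W=0$ if $\mathcal C$ is replaced by its subset $\mathcal C'=\mathcal S+\mathcal B(0,r_0)$.*

### 3.4 Proof of Theorem 1

The size of an importance sample is governed by the typical weight under the target law (Chatterjee and Diaconis, 2018). We use the following version of this principle.

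Let $\mathbf w_2,\dots,\mathbf w_N$ be the values of $w$ at independent draws from $\mathbb Q$. Each has mean $1$. By symmetry and Jensen's inequality, the density of the selected proposal with respect to $\mathbb T$, at a point $\omega$, is

$$\mathbb E\Big[\frac N{w(\omega)+\mathbf w_2+\dots+\mathbf w_N}\Big]\ge\frac N{w(\omega)+N-1}.$$

The $\mathbf x$-marginal of $\mathbb T$ is $\pi$. So the ideal algorithm has total variation error at most $\mathbb E_{\mathbb T}\min\{1,w/N\}$.

Apply Lemma 3 with $t=\log(10/\epsilon_0)$, and note that $J+1\le2\log(e\kappa/v)$. The error is then at most $\epsilon_0$ for some $N\le\epsilon_0^{-C}(e\kappa/v)^{Cv}$. Lemma 4 with $\epsilon_0=\epsilon^2B^{-C}$ gives the first bound in (a), and Lemma 5 gives the second.

Parts (b) and (c) are trivial if $H=0$. Otherwise they follow from Lemmas 6 and 7. Indeed, $W-\psi_i+\|x\|^2/2$ is convex. The gradient of $W-\psi_i$ has Lipschitz constant $1+2n/r_0^2$, and is bounded on $\mathcal C$ by $(1+2n/r_0^2)D\sqrt\lambda$. When $W=0$, the Lipschitz constant is $1$. Undoing the rescaling gives the stated constants. ∎

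## 4 Bounding the Weights

The key estimate says that $m$ retains only about $v_*$ dimensions of added Gaussian noise, however large that noise is.

**Lemma 8.** *If $P$ is an orthogonal projection of rank at most $d$, then for all $y\in\mathbb R^n$ and $s>0$,*

$$\mathbb E\|m(y+sP\mathbf g)-m(y)\|^2\le4s^2v_*.$$

*Proof.* By (2), $m$ is the gradient of a convex function and is $2$-Lipschitz. Hence it is co-coercive:

$$\|m(y+sP\mathbf g)-m(y)\|^2\le2s(P\mathbf g)^\top\big(m(y+sP\mathbf g)-m(y)\big).$$

By Gaussian integration by parts and (2), the right side has mean $4s^2\,\mathbb E\operatorname{tr}(P\operatorname{Cov}(\mu_{y+sP\mathbf g}))\le4s^2v_*$. ∎

The next estimate shows that the directions in $\ker P$ cost only a constant factor.

**Lemma 9.** *If $P$ is admissible and $\mathbf x,\mathbf x'\sim\pi$ are independent, then $\mathbb E\exp(2\mathbf x^\top P^\perp\mathbf x')\le2e$.*

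*Proof.* Fix $x'\in\mathcal C$ and set $\theta=P^\perp x'$. Under $\mu_0$, the variable $\theta^\top x$ is log-concave, with $L^2$ norm at most $\delta\sqrt\kappa=1/(2b\kappa)$. So (F2) gives $\int e^{2\kappa\theta^\top x}\mu_0(dx)\le2$. Also, $d\pi/d\mu_0\le e^\kappa$. By Jensen's inequality,

$$\mathbb Ee^{2\theta^\top\mathbf x}\le\big(\mathbb Ee^{2\kappa\theta^\top\mathbf x}\big)^{1/\kappa}\le(2e^\kappa)^{1/\kappa}\le2e.\qquad∎$$

**Proof of Lemma 3.** Let $\phi_j$ be the density of $s_jP\mathbf g$ on the range of $P$, and let $\phi^\perp$ be the density of $s_0P^\perp\mathbf g$ on $\ker P$. Let $p$ and $p^\perp$ be the densities of $\mathbf y_0$ and $\mathbf q$ under $\mathbb T$. Under both laws, set $c_J=0$ and $c_j=m(y_{j+1})$ for $j<J$.

In the coordinates $(x,q,Py_0,\dots,Py_J)$, the densities of $\mathbb T$ and $\mathbb Q$ are

$$\pi(x)\phi^\perp(q-P^\perp x)\prod_{j=0}^J\phi_j(P(y_j-x))\qquad\text{and}\qquad\mu_{y_0}(x)\phi^\perp(q)\prod_{j=0}^J\phi_j(P(y_j-c_j)).$$

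Under $\mathbb T$ we have $\mathbf y_0=\mathbf x+\mathbf g_0/\sqrt2$. So Bayes' rule gives

$$\mu_{y_0}(x)\,p(y_0)=\pi(x)\,\phi^\perp(q-P^\perp x)\,\phi_0(P(y_0-x)).$$

It follows that

$$w=\underbrace{\frac{p^\perp(q)}{\phi^\perp(q)}}_{R_1}\cdot\underbrace{\frac{p(y_0)}{p^\perp(q)\,\phi_0(P(y_0-x))}}_{R_2}\cdot\prod_{j=0}^J\frac{\phi_j(P(y_j-x))}{\phi_j(P(y_j-c_j))}.\tag{6}$$

Since $p\propto Z$, this is a constant multiple of (3).

From now on, work under $\mathbb T$. Set $\mathbf e_j=P(\mathbf x-\mathbf c_j)$. By (4), the product in (6) equals $R_3e^{\mathbf S}$, where

$$\mathbf S=\sum_{j=0}^J\frac{\|\mathbf e_j\|^2}{s_j^2},\qquad R_3=\exp\sum_{j=0}^J\Big(\frac{\mathbf e_j^\top P\mathbf g_j}{s_j}-\frac{\|\mathbf e_j\|^2}{2s_j^2}\Big).$$

Each of the three factors $R_i$ has bounded mean:

- A Gaussian integral gives $\mathbb ER_1=\int(p^\perp)^2/\phi^\perp=\mathbb E\exp(2\mathbf x^\top P^\perp\mathbf x')$. This is at most $2e$ by Lemma 9.
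- Given $(\mathbf x,\mathbf q)$, the density of $P\mathbf y_0$ is $\phi_0(\cdot-P\mathbf x)$. So $\mathbb ER_2=1$.
- The vector $\mathbf e_j$ is determined by $\mathbf x$, $\mathbf q$, and the $P\mathbf g_i$ with $i>j$. Integrating out $P\mathbf g_0,P\mathbf g_1,\dots$ in turn gives $\mathbb ER_3=1$.

By Markov's inequality, $R_1R_2R_3\le2e^{1+3t}$ except with probability $3e^{-t}$.

It remains to bound $\mathbf S$. Let $\bar{\mathbf y}=\mathbf q+P\mathbf x$. Then $\mathbf y_j=\bar{\mathbf y}+s_jP\mathbf g_j$, and the vectors $P\mathbf g_j$ are independent of $\bar{\mathbf y}$. Define

$$\boldsymbol\Delta_j=P\big(m(\mathbf y_j)-m(\bar{\mathbf y})\big),\qquad\mathbf U=\Big(\sum_{j=0}^J\frac{\|\boldsymbol\Delta_j\|^2}{s_j^2}\Big)^{1/2},\qquad\mathbf U'=\|P(\mathbf x-m(\mathbf y_0))\|.$$

Given $\bar{\mathbf y}$, the variable $\mathbf U$ is a $2$-Lipschitz function of $(P\mathbf g_0,\dots,P\mathbf g_J)$. By Lemma 8, its mean is at most $2\sqrt{v(J+1)}$. Given $\mathbf y_0$, the variable $\mathbf U'$ is a $1$-Lipschitz function of $\mathbf x\sim\mu_{\mathbf y_0}$, with mean at most $\sqrt v$. So by (F1), except with probability $2e^{-t}$,

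$$\mathbf U\le2\sqrt{v(J+1)}+2\sqrt{2t},\qquad\mathbf U'\le\sqrt v+\sqrt{2t}.\tag{7}$$

For $j<J$, we have $\mathbf e_j=P(\mathbf x-m(\mathbf y_0))+\boldsymbol\Delta_0-\boldsymbol\Delta_{j+1}$. Since $\sum_js_j^{-2}\le4$, $s_0\le1$, and $s_{j+1}=2s_j$, the triangle inequality gives

$$\Big(\sum_{j<J}\frac{\|\mathbf e_j\|^2}{s_j^2}\Big)^{1/2}\le2\mathbf U'+4\mathbf U.$$

Finally, $\|\mathbf e_J\|^2/s_J^2\le2\kappa/4^J\le2v$. Thus (7) implies $\mathbf S\le C(v(J+1)+t)$, which proves the lemma. ∎

## 5 Finding a Large Slice

In this section we prove Lemma 5. The variance in the definition of $v_*$ may be spread thinly over many directions, and we must concentrate it into a slice of much lower dimension.

We do this by fitting a Gaussian vector inside $\mathcal C$. Related comparisons between log-concave and Gaussian vectors, with losses in $\log n$, are proved by Bizeul and Klartag (2025). To avoid any dependence on $n$, we adapt Pisier's argument for bounding the $K$-convexity constant (see Pisier, 1989).

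**Proof of Lemma 5.** Fix $\mu$ and $P$ as in the definition of $v_*$, and let $\bar v=\operatorname{tr}(P\operatorname{Cov}(\mu))$.

*Step 1: Reduction to a symmetric set.* Let $\mathbf x,\mathbf x'\sim\mu$ be independent, and let $\mathbf h=(\mathbf x-\mathbf x')/2$. Then $\mathbb E\|P\mathbf h\|^2=\bar v/2$. Given $(\mathbf x+\mathbf x')/2=a$, the density of $\mathbf h$ is proportional to $\mu(a+h)\mu(a-h)$. This density is even and strongly log-concave. It is supported in the symmetric body

$$\mathcal C_0=(\mathcal C-a)\cap(a-\mathcal C).$$

Fix an $a$ for which the conditional mean of $\|P\mathbf h\|^2$ is at least $\bar v/2$. From now on, $\mathbf h$ has this conditional law.

Choose coordinates in which its covariance $\Sigma$ is diagonal, with entries $1\ge\nu_1\ge\dots\ge\nu_n>0$. The first $\min\{d,n\}$ entries sum to at least $\bar v/2$. By the bound on harmonic sums, some $j\le d$ satisfies

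$$j\nu_j\ge\frac{\bar v}{2(1+\log d)}.\tag{8}$$

Let $\boldsymbol\xi=\Sigma^{-1/2}\mathbf h$ and $\mathcal C_1=\Sigma^{-1/2}\mathcal C_0$. The support function of $\mathcal C_1$ at $\theta$ is at least $\|\theta^\top\boldsymbol\xi\|_{L^2}=\|\theta\|$. So the norm with unit ball $\mathcal C_1$ satisfies $\|\cdot\|_{\mathcal C_1}\le\|\cdot\|$.

*Step 2: Coupling with a Gaussian vector.* This step follows the transport argument of Talagrand (1996). Write $\boldsymbol\xi'=(\boldsymbol\xi_1,\dots,\boldsymbol\xi_j)$ as $T(\mathbf g)$, where $\mathbf g\sim\mathcal N(0,I_j)$ and $T$ is the increasing triangular (Knothe) map. The change of variables formula and (F3) give

$$\sum_{i=1}^j\mathbb E\log\partial_iT_i(\mathbf g)=\operatorname{Ent}(\boldsymbol\xi')-\operatorname{Ent}(\mathbf g)\ge-Cj,$$

where $\operatorname{Ent}$ is the differential entropy.

Let $A'=\mathbb E[\boldsymbol\xi'\mathbf g^\top]$. Integration by parts and Jensen's inequality give

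$$\operatorname{tr}A'=\sum_i\mathbb E\,\partial_iT_i(\mathbf g)\ge2c_1j$$

for a universal $c_1>0$. By the Cauchy–Schwarz inequality, all singular values of $A'$ are at most $1$. So at least $c_1j$ of them are at least $c_1$. Hence there is an orthogonal projection $Q$, of rank $j'\ge c_1j$, such that

$$\|A'y\|\ge c_1\|Qy\|\quad\text{for all }y\in\mathbb R^j.\tag{9}$$

*Step 3: Extracting the linear part.* Let $F(y)=\mathbb E[\boldsymbol\xi\mid\mathbf g=y]$, which takes values in $\mathcal C_1$. Let $A=\mathbb E[\boldsymbol\xi\mathbf g^\top]$, whose first $j$ rows form $A'$. We claim that

$$\mathbb E\|A\mathbf g\|_{\mathcal C_1}\le8M,\qquad\text{where }M=\lceil\log_2(3bj)\rceil.\tag{10}$$

Let $F^{(i)}$ be the part of degree $i$ in the Hermite expansion of $F$, so that $F^{(1)}(y)=Ay$. For $|t|<1$, Mehler's formula gives, in Gaussian $L^2$,

$$F_t(y):=\mathbb EF\big(ty+\sqrt{1-t^2}\,\mathbf g\big)=\sum_{i\ge0}t^iF^{(i)}(y).$$

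By convexity, $F_t(y)\in\mathcal C_1$.

For a unit vector $\theta$, (F2) and Jensen's inequality give $\mathbb Ee^{\theta^\top F(\mathbf g)/b}\le2$. The variational inequality for relative entropy then gives

$$\theta^\top F_{1/2}(y)/b\le\mathrm{KL}\big(\mathcal N(y/2,\tfrac34I_j)\,\|\,\mathcal N(0,I_j)\big)+\log2\le\|y\|^2+j.$$

Maximizing over $\theta$ and integrating shows that $\|F_{1/2}\|_{L^2}\le3bj$. By orthogonality, $\|F^{(i)}\|_{L^2}\le3bj\,2^i$. Therefore the tail

$$R(y)=\sum_{i>M}4^{-i}\|F^{(i)}(y)\|$$

satisfies $\mathbb ER(\mathbf g)\le1$.

For almost every $y$, the polynomial $t\mapsto\sum_{i\le M}t^iF^{(i)}(y)$ has $\mathcal C_1$-norm at most $1+R(y)$ at every rational $t\in[-\frac14,\frac14]$. By continuity, this holds on the whole interval.

Bernstein's inequality states that a real polynomial $\varphi$ of degree at most $M$ satisfies $|\varphi'(0)|\le4M\sup_{|t|\le1/4}|\varphi(t)|$. Applying it to each linear functional of the polynomial above gives $\|Ay\|_{\mathcal C_1}\le4M(1+R(y))$. This proves (10).

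*Step 4: Restriction to a random subspace.* Let $1\le k\le j'/64$, and let $\boldsymbol\Gamma$ be a $j\times k$ standard Gaussian matrix. Set $\boldsymbol\Phi=\Sigma^{1/2}A\boldsymbol\Gamma$. By (10), $\mathbb E\|\boldsymbol\Phi\theta\|_{\mathcal C_0}\le8M$ for $\|\theta\|\le1$. Apply Markov's inequality twice. With probability at least $3/4$, the map $\boldsymbol\Phi$ sends at least half of the volume of the unit ball of $\mathbb R^k$ into $64M\mathcal C_0$.

The least singular value of $Q\boldsymbol\Gamma$ is at least $\sqrt{j'}-\sqrt k-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $t=\sqrt{j'}/4\ge2$ and use (9). With probability at least $1-e^{-2}$,

$$\|\boldsymbol\Phi\theta\|\ge\sqrt{\nu_j}\,\|A'\boldsymbol\Gamma\theta\|\ge\tfrac12c_1\sqrt{\nu_jj'}\,\|\theta\|\quad\text{for all }\theta.$$

Fix a realization $\Phi$ with both properties, and let $E=a+\operatorname{range}\Phi$. We have $a+\mathcal C_0\subset\mathcal C$, and the unit ball of $\mathbb R^k$ has volume at least $(2/\sqrt k)^k$. Hence

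$$\mathrm{vol}_E(\mathcal C\cap E)\ge\Big(\frac{c_2}M\sqrt{\frac{j\nu_j}k}\Big)^k$$

for a universal $c_2>0$.

Now take $k=\lfloor c_3j\nu_j/M^2\rfloor$ with a sufficiently small universal $c_3$. Since $\nu_j\le1$, we have $k\le j'/64$. If $k\ge1$, the volume above is at least $(1000e)^k$, and so $H\ge k$. In all cases, $1+H\ge c_3j\nu_j/M^2$.

Combining this with (8) gives $\bar v\le C(1+H)\log^3d$. Since $\log d\le C\log\kappa$, the lemma follows. ∎

## 6 Hiding a Well in a Slice

Hidden wells are a classical source of lower bounds for optimization (Nemirovski and Yudin, 1983), and He and Zhang (2025) use them for sampling. Lemma 6 is a version of that argument. The additional work, in Lemma 7, is to give every well enough mass inside an arbitrary convex set.

**Proof of Lemma 6.** Let $\psi_i(x)=\psi(\|x-a_i\|)$, where

$$\psi(t)=\begin{cases}\rho^2/4-t^2/2,&0\le t\le\rho/2,\\(\rho-t)^2/2,&\rho/2\le t\le\rho,\\0,&t\ge\rho.\end{cases}$$

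Both $\psi''(t)$ and $\psi'(t)/t$ lie in $[-1,1]$, so $\nabla\psi_i$ is $1$-Lipschitz. Also, $|\psi'|\le\rho/2$.

Since $\psi_i\ge\rho^2/8$ on $\mathcal B(a_i,\rho/2)$, condition (5) gives $\int e^{\psi_i}d\mu\ge4$. Thus the Gibbs distribution of $W-\psi_i$ gives mass at least $3/4$ to $\mathcal B(a_i,\rho)$.

Suppose that an algorithm makes at most $T<N/4-1$ queries, and run it on $W$. The open balls of radius $2\rho$ around the $a_i$ are disjoint. So for some $i$, the probability that a query or the output lies in the $i$th ball is below $1/4$. Outside this event, the run on $W-\psi_i$ with the same randomness is identical. Its output therefore lies in that ball with probability below $1/4$.

It follows that the total variation error exceeds $1/2$. The $1$-Lipschitz function

$$\min\{\rho,(2\rho-\|x-a_i\|)_+\}\tag{11}$$

shows that the $W_1$ error exceeds $\rho/2>1$. ∎

**Proof of Lemma 7.** Let $\mathcal S_0$ be a slice of $\mathcal C$ of dimension $k\ge1$ and volume $1000^ke^H$. Set $\rho=8\sqrt{k+H}$.

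First we shrink the slice so that it holds $N$ separated points but is still easy to cover. A $k$-dimensional ball of radius $16\rho$ has volume at most

$$(128\sqrt{2\pi e})^k(1+H/k)^{k/2}\le1000^ke^{H/2}.$$

So $\mathcal S_0$ contains $N=\lceil e^{H/2}\rceil\ge2$ points with pairwise distances at least $16\rho$. In particular, $\rho\le D\sqrt\lambda$.

Let $s\ge16\rho$ be the largest possible minimum distance among $N$ points of $\mathcal S_0$, and set $\mathcal S=(8\rho/s)\mathcal S_0$. Then $\mathcal S$ contains points $y_1,\dots,y_N$ with pairwise distances at least $8\rho$. It contains no $N$ points with pairwise distances above $8\rho$, so it is covered by $N$ balls of radius $8\rho$.

Let $E$ be the affine hull of $\mathcal S$. By the volumetric covering bound, $\mathcal S$ is covered by $65^kN$ balls of radius $\rho/4$ with centers in $E$. The concentric balls of radius $\rho/2$ cover $\mathcal C'=\mathcal S+\mathcal B(0,r_0)$. Also, $\mathcal C'\subset\mathcal C$, because $\mathcal S$ and $\mathcal B(0,r_0)$ both lie in $\frac12\mathcal C$.

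Next we find one heavy ball. Let $\tilde\mu\propto e^{-W}$ on all of $\mathbb R^n$. Integration by parts and the convexity of $\mathcal S$ give

$$n=\int(x-y_1)^\top\nabla W\,d\tilde\mu\ge\frac{2n}{r_0^2}\int\operatorname{dist}(x,\mathcal S)^2\,d\tilde\mu.$$

Hence $\tilde\mu(\mathcal C')\ge1/2$. So for some $x_0\in E$, the set $\mathcal A=\mathcal C'\cap\mathcal B(x_0,\rho/2)$ has $\tilde\mu(\mathcal A)\ge1/(2\cdot65^kN)$.

Finally we move this set toward each $y_i$. Define

$$T_i(x)=x+\tfrac12(y_i-\Pi_Ex),\qquad a_i=T_i(x_0)=\tfrac12(x_0+y_i).$$

The $a_i$ have pairwise distances at least $4\rho$. The map $T_i$ contracts $E$ by one half toward $y_i$ and preserves the component orthogonal to $E$. So it is $1$-Lipschitz, has Jacobian $2^{-k}$, and does not increase the distance to $\mathcal S$. It follows that $T_i(\mathcal A)\subset\mathcal C'\cap\mathcal B(a_i,\rho/2)$, and

$$\mu(\mathcal B(a_i,\rho/2))\ge\tilde\mu(T_i(\mathcal A))\ge\frac1{2\cdot130^kN}\ge4e^{-8(k+H)}.$$

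The last step uses $N\le2e^{H/2}$ and $16\cdot130<e^8$. This is (5).

For the second claim, take both $\mu$ and $\tilde\mu$ to be uniform on $\mathcal C'$. The choice of $\mathcal A$ and the last display go through unchanged. ∎

**The Langevin diffusion.** Let $\kappa$ be large. Repeat the construction with $k=1$, $N=2$, $\rho=\sqrt\kappa/16$, and $\mathcal S_0$ a diameter of $\mathcal C$. Both balls then have $\mu$-mass at least $c$. For the potential $W-\psi_1-\psi_2$, each well outweighs the region outside the wells by a factor $ce^{\rho^2/8}$. The function (11) takes different constant values on the two wells. So its Dirichlet energy is at most $Ce^{-\rho^2/8}$ times its variance. Thus, on every convex body, some weakly convex loss gives the reflected diffusion a spectral gap of at most $Ce^{-c\kappa}$.

**Optimization.** In the original coordinates, $\mathcal K$ contains $N\ge(r/(2\rho))^n$ points with pairwise distances at least $2\rho$. Consider the losses $-\alpha\psi_i$ centered at these points. With fewer than $N/2-1$ queries, the output misses the well with probability above $1/2$ for some $i$. The expected suboptimality then exceeds $\alpha\rho^2/8$. Taking $\rho^2=8\epsilon/\alpha$ gives the bound quoted in Subsection 3.2.

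## 7 Conclusions and Future Work

We have shown that the exponential cost of sampling from weakly convex losses on a convex body is governed by the volume of its largest slice. The upper bound is attained by reweighting runs of PSGLA on convex potentials. On the simplex, on $\ell_p$ balls with $p<2$, and on density matrices, it lowers the exponent by a power of $\kappa$.

Several questions remain open. The general exponents differ by a factor $\log^4\kappa$, and the polynomial factors in our implementation are too large for practical use. For the smaller class with $\ell=\alpha$, our lower bound covers the simplex and the worst convex subset of any $\mathcal K$. It does not determine the complexity of that class on every $\mathcal K$ itself.

## Appendix A. Implementation with Stochastic Gradients

Any polynomial bound for PSGLA on convex potentials suffices. For completeness we prove a crude one, by the coupling method of Bubeck et al. (2018) and Lehec (2021).

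**Lemma 10.** *Let $W-\|x\|^2/2$ be convex on $\mathcal C$, with $\nabla W$ Lipschitz, and let $\mu\propto e^{-W}\mathbb 1_{\mathcal C}$. Let $A\ge B$ bound both $\|\nabla W\|$ on $\mathcal C$ and the root mean squared gradient error. Run (1) for $W$ on $\mathcal C$, with $\beta=1$, $\eta\le1$, and $\mathbf x_0=0$. Then*

$$W_1(\mathcal L(\mathbf x_k),\mu)^2\le\kappa e^{-\eta k}+A^C\eta^{1/4}.$$

*Proof.* Consider the reflected diffusion

$$d\mathbf X_t=-\nabla W(\mathbf X_t)\,dt+\sqrt2\,d\mathbf b_t-\mathbf n_t\,d\mathbf L_t.$$

Here $\mathbf b$ is a Brownian motion, $\mathbf n_t$ is an outer unit normal, and $\mathbf L$ increases only on the boundary. This equation has a unique strong solution (Tanaka, 1979), and $\mu$ is invariant for it (Lamperski, 2021; Lehec, 2021). Take $\mathbf X_0\sim\mu$, and drive (1) by the increments of $\mathbf b$.

Let $\boldsymbol\Lambda$ be the increment of $\mathbf L$ over $[k\eta,(k+1)\eta]$. Apply Itô's formula to $\|\mathbf X_t\|^2$, and use $\mathbf X_t^\top\mathbf n_t\ge1/B$. This gives $\mathbb E\boldsymbol\Lambda^2\le A^C$. With stationarity, it also gives $\mathbb E\boldsymbol\Lambda\le A^C\eta$.

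Let $\mathbf G_k$ be the stochastic gradient at step $k$. On the same interval, set

$$\mathbf a_t=\sqrt2(\mathbf b_t-\mathbf b_{k\eta})-(t-k\eta)\mathbf G_k,\qquad\boldsymbol\rho_t=\mathbf X_t-\mathbf x_k-\mathbf a_t.$$

Since $(\mathbf X_t-\mathbf x_k)^\top\mathbf n_t\ge0$,

$$d\|\boldsymbol\rho_t\|^2\le2\boldsymbol\rho_t^\top(\mathbf G_k-\nabla W(\mathbf X_t))\,dt+2\|\mathbf a_t\|\,d\mathbf L_t.$$

The datum $\mathbf z_k$ is independent of $\mathbf x_k$ and of the diffusion, and $\mathbb E\|\mathbf a_t\|^2\le A^C\eta$. So by strong convexity, the coefficient of $dt$ has mean at most $-\mathbb E\|\boldsymbol\rho_t\|^2+A^C\sqrt\eta$.

For the last term, let $\mathbf s$ be the supremum of $\|\mathbf b_t-\mathbf b_{k\eta}\|$ over the interval. We have $\mathbf s\le\eta^{1/4}+\mathbf s^5/\eta$ and $\mathbb E\mathbf s^{10}\le A^C\eta^5$. The Cauchy–Schwarz inequality gives

$$\mathbb E\int\|\mathbf a_t\|\,d\mathbf L_t\le2A\eta\,\mathbb E\boldsymbol\Lambda+\sqrt2\,\mathbb E[\mathbf s\boldsymbol\Lambda]\le A^C\eta^{5/4}.$$

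By Gronwall's inequality and the non-expansiveness of the projection,

$$\mathbb E\|\mathbf X_{(k+1)\eta}-\mathbf x_{k+1}\|^2\le e^{-\eta}\,\mathbb E\|\mathbf X_{k\eta}-\mathbf x_k\|^2+A^C\eta^{5/4}.$$

Iterating this bound proves the lemma. ∎

**Proof of Lemma 4.** Fix $y$ and $\tau\in(0,1)$, and apply Lemma 10 to $V+\|x-y\|^2$. By averaging independent runs and using Markov's inequality, each of the following can be computed to error $\tau$, except with probability $\tau$, at cost $((B+\|y\|)/\tau)^C$:

- a sample from $\mu_y$, with the error measured under a coupling;
- the mean $m(y)$ and the second moment matrix of $\mu_y$;
- the number $\log(Z(y)/Z(0))$, which by (2) equals $2\,\mathbb E[y^\top m(\mathbf ty)]-\|y\|^2$ for $\mathbf t$ uniform on $[0,1]$.

To find $P$, estimate the second moment matrix of $\mu_0$ to error $\delta^2/2$ in operator norm, except with probability $\epsilon_0$. The estimate is positive semidefinite, with trace at most $\kappa$. Let $P$ project onto its eigenvectors with eigenvalue above $\delta^2/2$. The rank is at most $2\kappa/\delta^2\le d$, so $P$ is admissible when the estimate succeeds.

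Let $A=BN/\epsilon_0$. Run the algorithm with the estimates above in place of the exact quantities. Stop and return $0$ if some $\|\mathbf y_j\|$ exceeds $A^5$. The ideal algorithm generates at most $NB$ vectors $\mathbf y_j$, each of mean norm at most $3B$. So it meets this stopping condition with probability at most $\epsilon_0$.

Couple the two algorithms step by step. If they agree so far and the estimate of $\mathbf c_j$ has error at most $\tau$, then the two Gaussian laws of $\mathbf y_j$ are within $\tau$ in total variation. Thus, except with probability $2\epsilon_0+A^C\tau$:

- all the vectors $\mathbf q$ and $\mathbf y_j$ coincide;
- all the quantities $\mathbf c_j$, $\mathbf x$, and $\log(Z(\mathbf y_0)/Z(0))$ agree to within $\tau$.

On this event, the logarithms of the weights (3) agree to within $A^C\tau$. So the selected indices can be made equal except with probability $A^C\tau$. Take $\tau=A^{-C'}$ for a large universal $C'$. At cost $A^C$, we obtain a point $\hat{\mathbf x}$ with $W_1(\mathcal L(\hat{\mathbf x}),\pi)\le C\sqrt\kappa\,\epsilon_0$.

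Finally, return $\Pi_{\mathcal C}(\hat{\mathbf x}+s\mathbf g)$ with $s=\sqrt{\epsilon_0}$. After convolution with $\mathcal N(0,s^2I)$, the laws $\mathcal L(\hat{\mathbf x})$ and $\pi$ are within $W_1/s\le C\sqrt{\kappa\epsilon_0}$ in total variation.

It remains to compare $\pi$ with its convolution. The divergence theorem, applied to $x\pi(x)$, gives

$$B^{-1}\int_{\partial\mathcal C}\pi\le n+B\sqrt\kappa.$$

So the distributional gradient of $\pi$ has total mass at most $B^C$. Therefore convolution moves $\pi$ by at most $B^Cs\,\mathbb E\|\mathbf g\|$ in total variation. The projection fixes $\pi$ and does not increase total variation, which completes the proof. ∎

## Appendix B. Bounds for Specific Constraint Sets

**Proof of Proposition 2.** Write $R=\sqrt\lambda$, so that $\mathcal C=R\mathcal K$.

*The $\ell_p$ balls and the simplex.* For the simplex, set $p=1$. Let $\mathbf x$ be strongly log-concave on $\mathcal C$. By (F1) and (F2),

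$$\sum_i\operatorname{Var}(\mathbf x_i)\le\sum_i\operatorname{Var}(\mathbf x_i)^{p/2}\le b^p\,\mathbb E\sum_i|\mathbf x_i|^p\le b^2R^p.$$

This bounds $v_*$. For each $k\le n$, the set $\mathcal C$ contains a $k$-dimensional cube of side $Rk^{-1/p}$. Taking $k=\lfloor(R/(1000e))^p\rfloor$ gives $H\ge k$.

*Density matrices.* Let the matrices be $q\times q$, so that $n=q(q+1)/2$. Apply Step 1 of Section 5 with $P=I$. It suffices to bound $\mathbb E\|\mathbf h\|^2$ for an even, strongly log-concave $\mathbf h$ with $a\pm\mathbf h\in\mathcal C$.

After an orthogonal conjugation, $a$ is diagonal with entries $a_1\ge\dots\ge a_q>0$. Their sum is at most $R$, so $a_i\le R/i$. Since $-a\preceq\mathbf h\preceq a$, we can write $\mathbf h=a^{1/2}\mathbf Wa^{1/2}$, where $\mathbf W$ has operator norm at most $1$.

By (F1), the upper left $j\times j$ block contributes at most $j^2$ to $\mathbb E\|\mathbf h\|^2$. The remaining entries contribute at most

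$$2\sum_i\sum_{i'>j}a_ia_{i'}\,\mathbb E\mathbf W_{ii'}^2\le\frac{2R}j\sum_ia_i\le\frac{2R^2}j.$$

Taking $j=\lceil R^{2/3}\rceil$ gives $v_*\le C\lambda^{2/3}$.

For the lower bound, let $j\le q$ and consider the symmetric matrices supported on the upper left $j\times j$ block. They form a space of dimension $k=j(j+1)/2$. A standard Gaussian element of this space has operator norm at most $C\sqrt j$ with probability at least $1/2$, and its density is below $1/2$. So the operator norm ball of radius $C\sqrt j$ has volume at least $1$.

The slice of $\mathcal C$ contains the operator norm ball of radius $R/(2j)$ around $RI_j/(2j)$. Its volume is therefore at least $(cRj^{-3/2})^k$. Taking $j=\lfloor c'R^{2/3}\rfloor$ for a small universal $c'$ gives $H\ge k$.

*The simplex with $\ell=\alpha$.* Here $R\le n$. Let $k=\lfloor R/5000\rfloor$. We may assume that $k\ge1$, so that $R\le10^4k$. Take the linear potential $W=2n\sum_{i>k}x_i$, and let $\rho=50\sqrt k$. Then

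$$\int_{\mathcal C}e^{-W}\le\frac{R^k}{k!}(2n)^{k-n}\le(10^4e)^k(2n)^{k-n}.$$

Fix $a\in[0,2500]^k\times\{0\}$. Consider the points $x\ge0$ with $x_i\in[a_i,a_i+1]$ for $i\le k$ and $\sum_{i>k}x_i\le1$. They lie in $\mathcal C\cap\mathcal B(a,\rho/2)$. By Markov's inequality for a sum of exponential variables, the integral of $e^{-W}$ over these points is at least $\frac12(2n)^{k-n}$. Hence

$$\mu(\mathcal B(a,\rho/2))\ge\tfrac12(10^4e)^{-k}\ge4e^{-\rho^2/8}.$$

By comparing volumes, the cube $[0,2500]^k$ contains at least $\big(2500/(200\sqrt{2\pi e})\big)^k\ge e^k$ points with pairwise distances at least $4\rho$. Lemma 6 gives the lower bound $e^k/4-1$. Since $W$ is linear, the hard potentials have $1$-Lipschitz gradients. So $\ell=\alpha$ in the original coordinates. ∎
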